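# Doubly Exponential Cycles in the Pruning of Value Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate structured value iteration (ASVI) alternates Bellman backups with the pruning of a ranged value tree, and it can cycle. We ask how long its cycles can be, and whether one can tell that it will settle on a single tree. We study ASVI with a fixed variable ordering and a fixed tolerance, run in exact arithmetic with no stopping test. We construct one-action MDPs, given by tables of size polynomial in $k$, that have no eventual period below $2^{2^k}$ at any tolerance in a fixed interval. For a fixed discount rate, we prove an upper bound that is doubly exponential in the number of states, for every MDP and all but any fixed fraction of tolerances. Whether the tree eventually stops changing is undecidable at a given rational tolerance. With discount rate 1/2, deciding whether it does so for most or for few tolerances in an interval is EXPSPACE-complete.

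## 1 Introduction

Large Markov decision processes (MDPs) are often solved by grouping states of similar value. Structured dynamic programming forms these groups as the leaves of a decision tree [5]. The ASVI algorithm of Boutilier and Dearden [4] labels each leaf with a *range* of values. After each backup, it collapses every subtree whose combined range is no wider than a tolerance $\delta$. The idea was later carried over to decision diagrams [16].

Value iteration with a fixed nonexpansive approximator converges [10]. ASVI, however, chooses a new tree at each iteration, and Boutilier and Dearden observe that it can cycle. They therefore stop it once successive ranges overlap or nearly do so. This guarantees termination, but leaves the cycles themselves unexplained. Are they short enough to detect? Can one recognize the problems on which they do not occur? Does it help to choose the tolerance at random?

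The closest earlier work concerns *piecewise contractions*, of which ASVI is an example. Such a map is asymptotically periodic if its attractor avoids its discontinuities [7]. Periodicity is typical on the interval [15] and in several multidimensional settings [9, 11], although exceptional maps can have positive entropy [13]. The multidimensional results we know are qualitative, or bound the period in terms of the distance from the attractor to the discontinuities [8]. On the computational side, stability of general piecewise affine systems is undecidable [3], robustness to perturbations can restore decidability [1], and noise at every step limits the memory of a system [6]. Exact value iteration with a horizon written in binary is EXPTIME-complete [2].

One might then expect a random tolerance to make all but polynomially many digits of each value irrelevant. Cycles would be at most exponentially long in the size of the MDP, and polynomial space would suffice to find them. In this paper we show that this expectation is wrong by a full exponential. For a fixed ordering and exact arithmetic, we prove the following.

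- There are explicitly tabulated MDPs of size $k^{O(1)}$ with no eventual period below $2^{2^k}$, for *every* tolerance in an interval independent of $k$.
- For a fixed discount rate, every MDP with state set $S$ has transient and period at most $2^{2^{O(|S|)}}$ for all but any fixed fraction of tolerances.
- Stabilization of the tree is undecidable at a given tolerance. For a random tolerance and discount rate 1/2, distinguishing probability at least 2/3 from probability at most 1/3 is EXPSPACE-complete.

The main idea is that the iteration can *measure its own tolerance*. With polynomially many states it can learn exponentially many digits of $\delta$, and it can keep them available despite discounting.

Section 2 reviews ASVI. Section 3 shows how pruning carries out computations, and proves undecidability. Section 4 removes the need to know the tolerance. Section 5 derives the bounds on cycles and the complexity result. We close with the limitations of the construction.

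## 2 MDPs and Ranged Value Trees

An MDP has states $S=\{0,1\}^\nu$, finitely many actions, transition probabilities $\Pr(s,a,t)$, a reward function $R$ and a discount rate $0<\beta<1$. Its Bellman operator is
$$(TV)(s)=R(s)+\beta\max_a\sum_t\Pr(s,a,t)V(t).$$
In complexity statements, MDPs are given by explicit tables of rational numbers, so none of the hardness comes from a succinct input. We use the supremum norm throughout.

A *ranged function* $V$ assigns an interval $[V^\downarrow(s),V^\uparrow(s)]$ to each state. Fix an ordering of the variables, and identify each node $C$ of the complete decision tree with the set of states below it. Define
$$\mathrm{span}_C(V)=\max_{s\in C}V^\uparrow(s)-\min_{s\in C}V^\downarrow(s).$$
Pruning at tolerance $\delta$ collapses all internal nodes of span at most $\delta$. Spans increase toward the root, so this is the result of the bottom-up pruning of [4]. An ordered tree that omits redundant tests yields the same pruned ranges.

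Let $\sigma(V,\delta)$ be the *shape* of the pruned tree. There are at most $2^{|S|}$ shapes. For a shape $\sigma$, let $P_\sigma V$ assign to each state the smallest interval containing all ranges in its leaf. ASVI starts from the point ranges $\overline V^0=R$ and computes
$$\sigma^i=\sigma(\overline V^i,\delta),\qquad \widetilde V^i=P_{\sigma^i}\overline V^i,\qquad \overline V^{i+1}=[T\widetilde V^{i\downarrow},\,T\widetilde V^{i\uparrow}].\tag{1}$$
We abbreviate this as $\overline V^{i+1}=F_{\sigma^i}(\overline V^i)$. Each $F_\sigma$ is a $\beta$-contraction.

ASVI has *eventual period* $P\ge1$, with *transient* $i_0$, if $\sigma^{i+P}=\sigma^i$ for all $i\ge i_0$. It *stabilizes* if it has eventual period 1. In that case its ranges converge.

A small example shows why cycles arise. Take one variable, redrawn by a fair coin at each step, with rewards 0 and 1. Let $\beta=1/2$ and $\delta=1.4$. If both ranges have width $u$, the root has span $1+u/2$ after a backup. The successive widths are $1,\frac12,\frac54,\frac58,\dots$, and the root collapses at every other iteration. Pruning widens ranges, and wide ranges inhibit later pruning. Our constructions are built from this effect.

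## 3 Computing by Pruning

In Sections 3 and 4 there is one action, $\beta=1/2$, and
$$\delta=800+\theta,\qquad 0\le\theta<1.$$

### 3.1 Cells

The variables, in order, are some address bits, a spacer bit and two further bits. Each address thus has a *working block* of four states and a *spacer block* of four states.

One working block consists of four copies of an absorbing *sink* with reward 0. Two others consist of copies of *sources*, with rewards $+8000$ and $-8000$, which move to the sink. Unused working blocks hold further copies of the sink. Spacer states have rewards $0,0,8000,8000$ and move to the sink. Every proper ancestor of a working block contains a spacer block, so it never collapses. In particular, sinks and sources keep their point ranges forever.

We can *wire* any other working state $s$ as follows. Choose an initial value $v$ and a constant $c$, both in $[-900,900]$. Choose states $t_j$ and positive weights $\alpha_j$ of total at most $1/4$. Set $R(s)=v$, and let $s$ move to $t_j$ with probability $2\alpha_j$. At least half of the probability remains. Split it between the two sources so that they contribute $c-v$ to the backup. Then, in interval arithmetic,
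$$\overline V^0(s)=v,\qquad \overline V^{i+1}(s)=c+\sum_j\alpha_j\widetilde V^i(t_j).\tag{2}$$

A *cell* is a working block with states $o,o',u,h$, in that order. The state $o'$ has the same reward and transitions as $o$. Other cells read only $o$. The *signal* of the cell is $-\widetilde V^{i\downarrow}(o)$.

A *form* is a constant in $[-20,20]$ plus a combination of signals with positive weights of total at most $1/4$. Each cell has two forms, $\varphi$ and $\psi$. Using (2), we wire $o$ and $u$ so that their lower values after a backup are $-\varphi$ and $-\psi$.

A cell is either a *gate* or a *switch*. In a gate, $\varphi$ is the constant 0, and the *bit* of the gate is $\widetilde V^{i\uparrow}(o)/800$. Each cell has at most two gates as its *controls*. Its state $h$ is wired with weight $1/8$ on each control. The constant of $h$ is 800 in a gate and 750 in a switch.

Call a cell *regular* if its signal lies in $[-20,20]$, the upper value of $o$ is at most 800, and, for a gate, its bit is 0 or 1.

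**Prop. 1** *Suppose that at iteration $i$ the cells read by a given cell are regular and its forms lie in $[-20,20]$. Then the cell is regular at iteration $i+1$, and at that iteration:*

*(a) A gate collapses, and has bit 1, exactly when all its controls were 0 and $\psi\le\theta$. Otherwise its bit is 0.*

*(b) A switch collapses exactly when all its controls were 0. Its signal is $\max(\varphi,\psi)$ if it collapses and $\varphi$ otherwise.*

*(c) The shape of the cell's subtree depends only on whether the cell collapses.*

*Proof.* After the backup, the upper values of $o,o',u$ are at most $20+820/4=225$. The lower value of $h$ is at least 745. If $e$ controls have bit 1, the span of the cell is therefore
$$800+100e+\max(0,\psi)\quad\text{for a gate},\qquad 750+100e+\max(\varphi,\psi)\quad\text{for a switch}.$$
Comparison with $800+\theta$ gives the stated conditions for collapse. On collapse, $o$ receives lower value $-\max(\varphi,\psi)$ and upper value 800 or 750, respectively.

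If the cell does not collapse, the pair $\{o,o'\}$ collapses without changing its range. For a gate that range is $[0,0]$. The pair $\{u,h\}$ has span at least 830 if $e\ge1$, and span $800+\psi>\delta$ otherwise, so it does not collapse. ∎

We can give the cells any initial bits and any initial signals in $[-20,20]$. Let $o,o',u$ have reward equal to minus the desired signal, or 0 for a gate. Give $h$ reward 800 in a gate with bit 1, and reward 900 otherwise.

### 3.2 Leaky Machines

Cells are easier to program through an intermediate model. A *leaky machine* with *leak* $G$ has control bits and real registers $r_1,\dots,r_K$. We put $r_0=1$. A *sum* is an expression
$$\sum_i e_i\,c_i\,r_{j(i)},$$
where the $e_i$ are bits, called *selectors*, and the $c_i$ are fixed positive rationals. We require $c_i\le2^{-G}$ whenever $j(i)\ne0$. The coefficients of $r_0$ in a sum must total at most 1.

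One *tick* of the machine has two stages.

1. A circuit computes selectors from the control bits. The machine then evaluates a list of tests of the form "sum $\le\theta$."
2. A second circuit reads the control bits and the test outcomes. It computes the new control bits and the selectors of the sums that become the new registers.

The circuits consist of NOR gates with at most two inputs, and they produce each selector together with its negation. The *depth* $D$ bounds the depth of both circuits. The *size* $s$ counts bits, registers, tests, terms and circuit gates.

Each register must stay in $[0,1]$ or stay in $[-1,0]$, the choice being known in advance. In the first tick all test selectors are 0, so that this tick does not depend on $\theta$. The machine *halts* by setting all selectors to 0 and holding its control bits fixed.

**Prop. 2** *Given a leaky machine with $G\ge12D+11+\log_2s$, one can build in polynomial time a one-action MDP, independent of $\theta$, with $\beta=1/2$ and $\|R\|=8000$, that simulates it at tolerance $800+\theta$. Precisely, put $L=6D+4$. The control bits after $t$ ticks are the bits of designated gates at iteration $tL$. If the machine halts, ASVI stabilizes.*

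*Proof.* Arrange cells in $L$ layers, cyclically, with each layer reading only the preceding one.

*Bits.* A gate with $\psi=0$ computes NOR, and hence also negation. Two negations carry a bit across two layers. Three layers can therefore compute a NOR. Three layers can also copy a bit. To do so, let the bit control a switch with $\varphi=0$ and $\psi=16$. Divide the resulting signal by 4, using a switch with equal forms and no controls. Then feed a quarter of that signal to the form $\psi$ of a gate. This form is 0 if the bit was 1, and is $1>\theta$ otherwise. Each circuit thus fits in exactly $3D$ layers.

*Layout.* Layer 0 holds the control bits and the registers. It is followed by the first circuit, a layer of switches, a layer of test gates, the second circuit and another layer of switches. The next layer is layer 0 again. Bits are carried alongside as needed. Each register $r$ is carried by switches with equal forms and no controls, and appears in layer $\ell$ as the signal $4^{-\ell}r$.

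*Selectors.* Consider a term with selector $e$ and incoming signal $x$. If $x\ge0$, use a switch with $\varphi=0$, $\psi=x/4$ and control $1-e$. If $x\le0$, use $\varphi=x/4$, $\psi=0$ and control $e$. In both cases the output is $ex/4$. For a term in $r_0$, use $\varphi=0$, $\psi=8$ and control $1-e$, which outputs $8e$.

*Sums.* A sum is now a form in the outputs of these switches. A register term whose switch is in layer $\ell$ needs weight $c_i4^\ell\le2^{-G}4^L\le1/(8s)$. A term in $r_0$ needs weight $c_i/8$. The total weight is at most $1/4$, as required. For a test, this form is the $\psi$ of a gate with no controls. For a new register, it is both forms of a switch with no controls. All forms lie in $[-16,16]$, so Prop. 1 applies.

*Timing.* Initialize every layer to the values it takes during the first tick, numbered 0. By induction, layer $\ell$ at iteration $i$ holds its values for tick $\lceil(i-\ell)/L\rceil$. If the machine halts, these values are eventually the same in every tick. By Prop. 1, the shape is then eventually constant. ∎

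If some control bit changes infinitely often, ASVI does not stabilize. Its ranges do not converge either, since one upper value keeps moving between 0 and 800.

When $\theta=0$, a test reveals the sign of a sum, however small the sum is. The leak is then harmless. Computing at an ever smaller scale is a familiar device for piecewise affine systems (compare [3, 13]).

**Prop. 3** *It is undecidable whether ASVI stabilizes on a given rational one-action MDP with $\beta=1/2$ and $\delta=800$. This holds even under the promise that it either stabilizes or has no eventual period.*

*Proof.* Halting of counter machines started with empty counters is undecidable [14]. Represent a counter with value $c\ge0$ by registers $x>0$ and $y<0$ with $x/|y|=2^c$. Initially $x=1$ and $y=-1$. At each tick multiply both by $2^{-G}$. To increment, also halve $y$. To decrement, also halve $x$. The test $2^{-G}x+2^{-G}y\le0$ succeeds exactly when $c=0$. The size and depth do not depend on $G$, so we can choose $G$ to satisfy Prop. 2.

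Using two more counters, pause for at least $j$ ticks after the $j$th simulated instruction. Let a control bit mark the ticks at which an instruction is simulated. If the counter machine halts, ASVI stabilizes. Otherwise this bit is 1 infinitely often with unbounded gaps, which excludes an eventual period. ∎

## 4 Computing with an Unknown Tolerance

The preceding construction fails for every $\theta>0$, because its sums eventually fall below $\theta$. To compare tiny quantities, the machine must add to each test a very accurate copy of $\theta$. It needs this copy at every tick, although every stored number decays. We first show how to hide the decay for a limited time, and then how to keep measuring $\theta$ afresh.

### 4.1 Registers That Appear Not to Leak

A *unit* of length $N=2^a$, with $a\ge1$, is a program with a constant number of variables in $[0,1]$, all initially 0. It has a *phase* $\tau$ that advances modulo $N$ at each tick.

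At phase 0 it resets each variable to a constant in $\{0,\frac12,1\}$. At other phases it replaces each variable by a linear combination of the variables. The coefficients lie in $\{0,\frac12,1\}$ and are chosen by the control. In particular, a variable may keep its value.

We store each variable at $a+1$ different scales, and refresh each copy from a larger one. The dyadic schedule is in the spirit of fractal hash-chain traversal [12].

**Prop. 4** *Let $m$ be an integer with $2GN\le m\le4GN$. A leaky machine can implement a unit of length $N=2^a$ with $O(a)$ registers in $[0,1]$, as follows. At every tick after the first $3N$, the number $2^{-m}$, and the number $2^{-m}v$ for each variable $v$, are available as terms of tests. All coefficients are of the form $2^{-g}$ with $g$ an integer and $G\le g\le(a+3)G+1$.*

We call $m$ the *position* of the unit.

*Proof.* Choose integers $g_a(\tau)\in[G,3G]$ whose sum over the $N$ phases is $m-GN$. Two consecutive integers suffice, with the larger used on an initial segment of phases. Let $\tau_b$ be the binary digit of $\tau$ of weight $2^b$. For $b<a$, define
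$$g_b(\tau)=G+\tau_b\,g_{b+1}(\tau).$$
Put $b^+=b+1$ if $2^b$ divides $\tau$, and $b^+=b$ otherwise. Take registers $U_0,\dots,U_a$, initially 0, and write $U_{a+1}=r_0$. At each tick, simultaneously set
$$U_b\leftarrow2^{-g_b(\tau)}U_{b^+}\qquad(0\le b\le a).\tag{3}$$

We claim that eventually $U_b=2^{-m+G2^b}$ at the start of each tick whose phase is divisible by $2^b$. For $b=a$, this holds within $2N$ ticks by the choice of $g_a$.

Suppose it holds for $b+1$, and consider $2^b$ consecutive ticks starting at a phase $\tau$ divisible by $2^b$. The digit $\tau_b$ is constant during these ticks. The register $U_b$ reads $U_{b+1}$ in the first of them, and reads itself in the rest.

- If $\tau_b=0$, the value read is $2^{-m+G2^{b+1}}$. It is multiplied by $2^{-G}$ at each tick.
- If $\tau_b=1$, then $U_{b+1}$ reads itself throughout and *ends* at $2^{-m+G2^{b+1}}$. The register $U_b$ starts from the same number and receives the same factors, with an extra $2^{-G}$ at each tick.

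In both cases $U_b$ ends at $2^{-m+G2^b}$. The claim for $b$ thus holds at most $2^b$ ticks after the claim for $b+1$. After $3N$ ticks, we have $2^{-G}U_0=2^{-m}$ at every tick.

For each variable $v$, take registers $v_0,\dots,v_a$, initially 0. Implement a reset $v\leftarrow c$ by $v_b\leftarrow c\,2^{-g_b(\tau)}U_{b^+}$. Implement an assignment $v\leftarrow\sum_z\lambda_z z$ by
$$v_b\leftarrow2^{-g_b(\tau)}\sum_z\lambda_z z_{b^+}.$$
Here $b^+\le a$, because the phase is not 0. By (3), both updates preserve the identities $v_b=vU_b$. All these registers therefore lie in $[0,1]$, and after $3N$ ticks $2^{-G}v_0=2^{-m}v$. Finally, each update can be written as a sum with one selected term for each possible source and exponent. ∎

### 4.2 Measuring the Tolerance

A unit at position $m$ lasts for about $m/G$ ticks. This is enough to find about $m/G$ further digits of $\theta$ by binary search, provided the first $m$ digits are available. So $O(G)$ units double the precision, and $O(Gk)$ units give more than $2^k$ digits. We use that precision to build a large memory.

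**Prop. 5** *For large $k$, put $n=2^k$ and $G=k^3$. One can construct, in time polynomial in $k$, a component of a leaky machine with leak $G$, size $k^{O(1)}$ and depth $O(k^2)$ that acts as a delay line for every $\theta\in[\frac12,1)$. That is, each bit supplied by the control from tick $4^k$ onward is returned exactly $n$ ticks later.*

*Proof.* Put $\mu=4Gn$, $M=8Gn$ and $\theta'=\theta-2^{-\mu}\in[0,1)$. Write $\lfloor\theta'\rfloor_m=2^{-m}\lfloor2^m\theta'\rfloor$.

We use the two kinds of unit in Figure 1. Units come in pairs whose phases differ by half their length. At every tick, one member of a pair is in its first half and the other is in its second half.

---

*Measuring unit, of length $2d$ and position $m$. Reset: $y=0$, $p=\frac12$.*

1. In phases $1,\dots,d$, let $e$ be the outcome of the test
$$2^{-\mu}+\rho_m+2^{-m}(y+p)\le\theta.$$
Set $y\leftarrow y+ep$ and $p\leftarrow p/2$.
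2. In phases $d+1,\dots,2d$, keep $y$ available to other tests.

*Storage unit, of length $2n$ and position $\mu$. Reset: $y=z=0$, $p=q=\frac12$.*

1. In phases $1,\dots,n$, take a bit $e$ from the control. Set $y\leftarrow y+ep$ and $p\leftarrow p/2$.
2. In phases $n+1,\dots,2n$, let $e$ be the outcome of the test
$$\rho_M+2^{-\mu}(y+z+q+p)\le\theta.$$
Return $1-e$. Set $z\leftarrow z+eq$ and $q\leftarrow q/2$.

**Figure 1:** The two kinds of unit. Variables not mentioned keep their values. The last phase is phase 0, in which any test is made as usual and the reset replaces the assignments.

---

Whatever the test outcomes, all variables remain in $[0,1]$. There is one pair of storage units. By Prop. 4, either member eventually supplies the term $2^{-\mu}$ used in the measuring tests.

*The first digits.* Keep control bits $w_1,\dots,w_{4G}$. At each tick after the first, set $w_i$ to the outcome of
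$$2^{-\mu}+\sum_{j<i}2^{-j}w_j+2^{-i}\le\theta.$$
Put $\rho_{4G}=\sum_j2^{-j}w_j$. Once the term $2^{-\mu}$ is correct, induction on $i$ shows that $\rho_{4G}=\lfloor\theta'\rfloor_{4G}$ within $4G$ ticks and forever after.

*The remaining digits.* For each $d=1,2,4,\dots,n$ and each
$$m=4Gd,\ 4Gd+d,\ \dots,\ 8Gd-d,$$
take a pair of measuring units of length $2d$ and position $m$. These parameters satisfy Prop. 4, and the blocks $(m,m+d]$ partition $(4G,M]$. Define
$$\rho_{m+d}=\rho_m+2^{-m}y,$$
where $y$ belongs to the member of the pair that is in its second half. Each $\rho_m$ is a list of selected terms, inserted directly into the tests that use it.

Suppose that the start-up periods of Prop. 4 are over, and that $\rho_m=\lfloor\theta'\rfloor_m$ from some tick onward. After its next reset, each unit at position $m$ performs a binary search for digits $m+1,\dots,m+d$ of $\theta'$. Hence $\rho_{m+d}=\lfloor\theta'\rfloor_{m+d}$ at all ticks after a further $O(d)$. Summing over the blocks, after $O(Gn)$ ticks we have permanently
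$$\rho_M\le\theta-2^{-\mu}<\rho_M+2^{-M}.\tag{4}$$
For large $k$ this happens before tick $4^k$.

*Storage.* At the end of its first half, a storage unit has $y=0.e_1\cdots e_n$ in binary and $p=2^{-n-1}$. In its second half, $y+z+q+p$ is a multiple of $2^{-n-1}$. Since $M\ge\mu+n+1$, inequality (4) shows that the test succeeds exactly when $y+z+q+p\le1$. As $y+z+q$ is a multiple of $2^{-n}$, this is equivalent to
$$z+q\le1-2^{-n}-y.$$
The unit therefore performs a binary search for $1-2^{-n}-y$, whose digits are $1-e_1,\dots,1-e_n$. It returns $e_j$ at phase $n+j$. Together the two storage units accept one bit and return one bit at every tick.

*Size and depth.* There are $O(Gk)$ units, each with $O(k)$ registers, so the size is polynomial in $k$. All phases are read from one cyclic clock of $k+1$ bits. Each selector depends on this clock and on a constant number of other bits. It is computed by $O(k)$ additions and comparisons of $O(k)$-bit integers, so the depth is $O(k^2)$. ∎

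Since $G=k^3$, the hypothesis of Prop. 2 holds for large $k$. It continues to hold when we add further control circuits of polynomial size and depth $O(k^2)$.

## 5 The Long-Run Behavior of ASVI

### 5.1 Long Cycles

The delay line holds $2^k$ bits, so we can use it to count to $2^{2^k}$.

**Prop. 6** *For every large $k$ there is a one-action MDP with $\beta=1/2$, $\|R\|=8000$ and an explicit description of $k^{O(1)}$ bits on which, for every $\delta\in[800.5,801)$, ASVI has no eventual period less than $2^{2^k}$. There is another such MDP on which ASVI stabilizes for all these tolerances, but not before iteration $2^{2^k}$.*

*Proof.* The control waits $4^k$ ticks and writes $n=2^k$ zeros to the delay line. From then on it regards each group of $n$ returned bits as an integer, least significant bit first. Using one carry bit, it writes back that integer plus one, modulo $2^n$. It also records each returned bit in a control bit. Apply Prop. 2.

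Each of the $2^n$ integers is returned infinitely often. The integer in a group is determined by the sequence of shapes from the start of that group onward. With eventual period $P$, at most $P$ such sequences occur after the transient. Hence $P\ge2^n$.

For the second MDP, halt when the counter first overflows. Until then, the lowest bit of the clock changes at every tick. ∎

### 5.2 An Upper Bound for Most Tolerances

We now show that two exponentials suffice. Consider any MDP with $R\ne0$, and put
$$H=\frac1{1-\beta},\qquad\lambda=\log_2\frac1\beta,\qquad\Delta=4H\|R\|.$$
Tolerances of $\Delta$ or more always collapse the root. For a word $w=w_1\cdots w_j$ of shapes, write $F_w=F_{w_j}\circ\cdots\circ F_{w_1}$.

We show that a bounded number of recent shapes usually determines the next one. That this happens when the iterates stay away from the discontinuities is standard [7, 8]. What we need is a bound on how many shapes are required. We obtain it by a pigeonhole argument across scales, similar to the entropy decrement argument of [17].

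**Prop. 7** *Let $0<\varepsilon<1$, and define*
$$k_0=\left\lceil\lambda^{-1}\log_2(160|S|H^2/\varepsilon)\right\rceil,\qquad q=\lceil16|S|/\lambda\rceil,\qquad J=8^qk_0.$$
*For all $\delta\in[0,\Delta)$ outside a set of measure at most $\varepsilon\Delta$, and all $i\ge J$,*
$$\sigma^i=\sigma(F_w(R),\delta),\qquad\text{where }w=\sigma^{i-J}\cdots\sigma^{i-1}.\tag{5}$$
*For these tolerances, ASVI has a transient and an eventual period whose sum is at most $2^{|S|J}$.*

*Proof.* Let $X$ be the set of ranged functions with all endpoints in $[-H\|R\|,H\|R\|]$. It contains $R$ and is preserved by every $F_\sigma$. For an internal node $C$, let $I_C(w)$ be the smallest closed interval containing $\mathrm{span}_C(F_w(X))$. Its length is at most $\Delta\beta^{|w|}$. Deleting initial letters of $w$ can only enlarge it.

Divide $[0,\Delta)$ into $2^{\lfloor\lambda j\rfloor}$ equal half-open intervals, called *$j$-bins*. These partitions are nested, and a $j$-bin has length between $\Delta\beta^j$ and $2\Delta\beta^j$. Let $B_j(\delta)$ be the $j$-bin containing $\delta$.

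Let $W_j(\delta)$ be the set of words of length $j$ produced by iteration (1) from some starting point in $X$ at some tolerance in $B_j(\delta)$. Any $j'$ consecutive letters of such a word form a word of $W_{j'}(\delta)$.

Call $w$ *undecided* on a bin $B$ if some $I_C(w)$ meets $B$. If $w$ is not undecided, then $\sigma(V,\delta')$ is the same for all $V\in F_w(X)$ and all $\delta'\in B$. Let $E_j$ be the set of $\delta$ for which some word of $W_j(\delta)$ is undecided on $B_j(\delta)$. Taking suffixes gives $E_{j+1}\subseteq E_j$. Equation (5) holds outside $E_J$, so it suffices to bound the measure of $E_J$.

*Choosing a scale.* Put $a_j(\delta)=j^{-1}\log_2|W_j(\delta)|$, which lies in $[0,|S|]$. The $q$ differences $a_k(\delta)-a_{8k}(\delta)$, for $k=k_0,8k_0,\dots,8^{q-1}k_0$, have sum at most $|S|$. One of them is therefore at most $\lambda/16$. Thus $E_J\subseteq\bigcup_{k\ge k_0}Y_k$, where
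$$Y_k=\{\delta\in E_{8k}:\ a_k(\delta)-a_{8k}(\delta)\le\lambda/16\}.$$

*Each tolerance in $Y_k$ has many witnesses.* Fix a $k$-bin $A$. The set $W=W_k(\delta)$ is the same for all $\delta\in A$. Put $z=|W|^4$. For $\delta\in Y_k\cap A$, we have
$$W_{8k}(\delta)\subseteq W^8,\qquad |W^8|=z^2,\qquad|W_{8k}(\delta)|\ge\beta^{k/2}z^2.$$
A *witness* for $\delta$ is a word of $W_{8k}(\delta)$ having a prefix, of length between $4k$ and $8k$, that is undecided on $B_{8k}(\delta)$.

There is at least one witness, since $\delta\in E_{8k}$. A word of $W_{8k}(\delta)$ that is not a witness is determined by its first $4k$ letters, so there are at most $z$ such words. The number of witnesses is therefore at least
$$\max\{1,\ \beta^{k/2}z^2-z\}\ \ge\ \beta^kz^2/4.$$
For the last inequality, use the second term if $\beta^{k/2}z\ge2$ and the first term otherwise.

*Each word is a witness in few bins.* If $w$ is a witness for $\delta$, then $\delta$ is within one $8k$-bin length of an interval $I_C(w')$, where $w'$ is a prefix of $w$ of length at least $4k$. There are at most $|S|(4k+1)$ such intervals, and each is no longer than a $4k$-bin. So the tolerances for which $w$ is a witness lie in at most $4|S|(4k+1)$ of the $4k$-bins.

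Choose one point of $Y_k\cap A$ in each $4k$-bin that meets this set, and count pairs of a chosen point and a witness for it. The number of chosen points is at most $16|S|(4k+1)\beta^{-k}$. There are at most $\beta^{-k}$ choices of $A$, and each $4k$-bin has length at most $2\Delta\beta^{4k}$. Hence $Y_k$ has measure at most $32|S|(4k+1)\beta^{2k}\Delta$.

Since $4k+1\le5k$ and $k\beta^k\le H$, the measure of $E_J$ is at most
$$160|S|H\Delta\sum_{k\ge k_0}\beta^k=160|S|H^2\beta^{k_0}\Delta\le\varepsilon\Delta.$$

Finally, under (5) each window of $J$ shapes determines the next window. There are at most $2^{|S|J}$ windows, which gives the last assertion. ∎

For fixed $\beta$ and $\varepsilon$, the bound is $2^{2^{O(|S|)}}$. The interval in Prop. 6 is a constant fraction of $[0,\Delta)$. So for small fixed $\varepsilon$ and $\beta=1/2$, the two bounds agree up to a polynomial in the top exponent. Letting $\varepsilon\to0$ also shows that ASVI does enter a cycle on the MDPs of Prop. 6 for almost every tolerance.

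### 5.3 The Complexity of Stabilization

By Prop. 3, stabilization cannot be predicted at a given tolerance. We can now say exactly how much a random tolerance helps.

**Prop. 8** *The following promise problem is EXPSPACE-complete. The input is an explicit rational MDP with $\beta=1/2$, a variable ordering, and a nonempty rational interval $I=[\delta_0,\delta_1)\subseteq[0,\Delta)$. For $\delta$ uniform in $I$, decide whether ASVI stabilizes with probability at least $2/3$ or at most $1/3$. Hardness holds with one action and $I=[800.5,801)$, even if ASVI stabilizes for all tolerances in $I$ or for none.*

*Proof. Hardness.* Fix a one-tape Turing machine that decides an EXPSPACE-complete language in exponential space. Given an input $x$, choose $k\ge|x|$ polynomial in $|x|$ so that a configuration, padded with blanks at both ends, fits in $2^k$ bits. Each tape square, including any head and state marker, is encoded by a fixed number of bits. We take this number to be a power of two.

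After waiting $4^k$ ticks, the control writes the initial configuration to the delay line. This needs circuits of size $O(k^2)$, with $x$ built in. The new content of a square depends only on that square and its two neighbors. With a constant-size buffer, the control can therefore rewrite the returning stream, carrying out one step of the Turing machine per circulation.

The control halts if it sees an accepting state, and otherwise keeps its clock running forever. By Props. 2 and 5, ASVI stabilizes throughout $I$ if $x$ is accepted, and nowhere in $I$ if it is not.

*Membership.* Apply Prop. 7 with $\varepsilon=(\delta_1-\delta_0)/(10\Delta)$. Then $J$ is at most exponential in the input length.

For a given $\delta$, compute the first $J$ shapes exactly. Generate later shapes by rule (5), keeping only the last $J$. After $2^{|S|J}$ more steps, this window is on its cycle. Report stabilization if one further step leaves the window unchanged. The procedure uses exponential space, and its report is correct on all but a tenth of $I$.

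The procedure depends on $\delta$ only through tests $\mathrm{span}_C(F_w(R))\le\delta$ with $|w|\le J$. These spans, together with $\delta_0$ and $\delta_1$, have a common denominator $Q$ with exponentially many bits. We may take $Q=(2Q_0)^{J+1}$, where $Q_0$ is the product of the input denominators. The report is thus constant on each interval $[j/Q,(j+1)/Q)$. Run the procedure at every $j/Q\in I$, reusing space, and return the majority answer. ∎

## 6 Concluding Remarks

The overlap test of Boutilier and Dearden stops ASVI at least as soon as the corresponding test stops exact value iteration. Our results show how much it saves. Waiting for the tree to settle or to enter a cycle can take forever at a rational tolerance. It can take doubly exponentially many iterations throughout an interval of tolerances, even with one action and discount rate 1/2.

The constructions are worst-case examples. They tolerate uncertainty in $\delta$, but they use exact transition probabilities and exact arithmetic. With $b$-bit endpoints there are at most $2^{2b|S|}$ ranged functions, so doubly exponential cycles require exponential precision. We do not know whether such cycles survive a random perturbation of the transition probabilities.

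Other questions remain open. The polynomial in the top exponent is undetermined. We have also not treated sliding tolerances, pruning to a fixed size, or reordering of variables. The last two compare spans with one another, and the argument of Section 5.2 does not control such comparisons.

## References

[1] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *Proc. LICS*, 2001.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proc. ICALP*, 2019.

[3] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255, 2001.

[4] C. Boutilier and R. Dearden. Approximating value trees in structured dynamic programming. In *Proc. ICML*, 1996.

[5] C. Boutilier, R. Dearden, and M. Goldszmidt. Stochastic dynamic programming with factored representations. *Artificial Intelligence*, 121, 2000.

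[6] M. Braverman, J. Schneider, and C. Rojas. Space-bounded Church–Turing thesis and computational tractability of closed systems. *Physical Review Letters*, 115, 2015.

[7] E. Catsigeras, P. Guiraud, A. Meyroneinc, and E. Ugalde. On the asymptotic properties of piecewise contracting maps. arXiv:1108.1501, 2011.

[8] B. Cessac. A discrete time neural network model with spiking neurons. *Journal of Mathematical Biology*, 56, 2008.

[9] J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

[10] G. J. Gordon. Stable function approximation in dynamic programming. In *Proc. ICML*, 1995.

[11] S. Jain and C. Liverani. Piecewise contractions. arXiv:2404.02371, 2024.

[12] M. Jakobsson. Fractal hash sequence representation and traversal. In *Proc. ISIT*, 2002.

[13] B. Kruglikov and M. Rypdal. A piece-wise affine contracting map with positive entropy. *Discrete and Continuous Dynamical Systems*, 16, 2006.

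[14] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] A. Nogueira, B. Pires, and R. A. Rosales. Piecewise contractions defined by iterated function systems. arXiv:1408.1663, 2014.

[16] R. St-Aubin, J. Hoey, and C. Boutilier. APRICODD: Approximate policy construction using decision diagrams. In *Advances in Neural Information Processing Systems 13*, 2000.

[17] T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 4, 2016.
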